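# ON EVALUATING NESTED SUMS AND INFIMAL CONVOLUTIONS WITH INTEGER DATA IN $O(N(\log\log NU)^2)$ EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the evaluation, at one integer point, of an arbitrarily nested expression in sums and infimal convolutions of convex piecewise–linear functions on bounded intervals. Suppose that the $N$ breakpoints and the slopes are integers of magnitude at most $U$. We give a randomized algorithm that always finds the exact answer and uses an expected $O(N(\log\log NU)^2)$ operations on $O(\log NU)$–bit integers. Consequently, a minimum cost flow in a series–parallel network with $m$ arcs and polynomially bounded integer data can be found in $O(m(\log\log m)^2)$ expected time. For such data, this improves the $O(m\log m)$ bound that Booth and Tarjan obtained in 1993. We also show that, on a fixed series–parallel network with such data, the exact optimal cost can be restored in $\tilde O(m^{2/3})$ time after a change to one arc, given $\tilde O(m^{4/3})$ preprocessing.

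KEY WORDS: Infimal convolution, series–parallel graphs, minimum cost flow, partition tree, randomized algorithm.

## 1 Introduction

The least cost of sending $\zeta$ units of flow through a two–terminal network is a convex function of $\zeta$. Joining two networks in series adds their functions, and joining them in parallel takes their infimal convolution. Minimum cost flow on a series–parallel network is therefore the problem of evaluating a nested expression in these two operations at a single point.

Bein, Brucker and Tamir [BBT85] solved this problem in quadratic time. Tseng and Luo [TsL90] computed the entire function defined by an expression with $N$ breakpoints in $O(N\log^2N)$ time. They proved that listing this function takes $\Omega(N\log N)$ comparisons, and noted that for the flow problem on $m$ arcs the evident lower bound is only $\Omega(m)$. Booth and Tarjan [BoT93] solved the flow problem in $O(m\log m)$ time. To our knowledge this bound has not been improved, even for polynomially bounded integer data. The same bound is obtained in [AhH08] for the special case of linear cost lot sizing. The almost–linear and near–linear algorithms for general networks [CKL22], [Wic26] do not go below it. Kolmogorov, Pock and Rolínek [KPR16] reach $O(N\log\log N)$, with real data, for one family of serial expressions, namely total variation on a path.

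In this paper, we go below $m\log m$ on all series–parallel networks. For integer data of magnitude at most $U$, we evaluate any expression at a point in $O(N(\log\log NU)^2)$ expected time (Proposition 5.1). The resulting flow algorithm allows arbitrary supplies, and its expected time is $o(m\log m)$ as long as the data have $2^{o(\sqrt{\log m})}$ bits and arithmetic has unit cost. The same method maintains the exact optimal cost under changes to costs and capacities in $\tilde O(m^{2/3})$ time per change (Proposition 6.2). [$\tilde O$ hides powers of $\log mU$.] Unlike those of [TsL90] and [BoT93], our algorithms are not strongly polynomial, and the constant in our main bound is very large. Whether $O(m)$ time is possible remains open.

Our method has two parts. First, we cut the expression into pieces of polylogarithmic size and solve the problem by asking each piece far fewer questions than it has breakpoints. Second, we build a data structure that answers these questions in sublinear time. The difficult pieces are long serial nestings, which define functions of two variables and which we cannot afford to tabulate. We use the fact that two generic optimal trajectories through such a piece cross at most once. This lets us build two partition trees, one for breakpoints and one for slopes, each of which supplies the dividing curves for the other.

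Several ingredients have earlier sources. Cutting a tree into small clusters goes back at least to [Fre85], and presorted blocks are used in [KPR16]. Our outer iteration is related to scaling for separable convex programs [HoS90] and to iterative refinement [AKP19]. Parts (a) and (b) of Proposition 5.2 are standard in discrete convex analysis [Mur03]. Dividing two sets by one curve, so that each query avoids one of the four parts, is the idea behind the partition trees of [Wil82] and [EdW86].

## 2 Problem Description

We write c. p. l. for convex piecewise–linear, and count the ends of a function's effective domain among its breakpoints. The infimal convolution is $(g\,\square\,h)(x)=\min_s\{g(s)+h(x-s)\}$.

An *expression* is a full binary tree whose internal nodes are labeled $+$ or $\square$. Its leaves carry c. p. l. functions with bounded domains, each given by its sorted breakpoints, its slopes and one value. Every node $v$ defines a function $f_v$, and $f$ denotes the function at the root. The expression is *serial* if every internal node has a leaf child.

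A *flow of value* $\zeta$ assigns a number $x_v$ to each node, with $\zeta$ at the root. A $+$ node has the same number as both its children, and a $\square$ node has the sum of their numbers. The cost of the flow is the sum of $f_v(x_v)$ over the leaves, so $f(\zeta)$ is the least cost of such a flow. To *evaluate* the expression at an integer $\zeta$ is to find an optimal integer flow or to declare $f(\zeta)=+\infty$.

The leaves have $N$ breakpoints in all. Breakpoints and slopes are integers of magnitude at most $U\ge4$, and we put $\Lambda=\log NU$. Arithmetic on $O(\Lambda)$–bit integers, including integer division, takes unit time, as does drawing a random integer of this size.

**Observation 2.1.** *Consider an expression with $k$ breakpoints in all and with integer breakpoints and slopes. In $O(k\log^2k)$ time, or $O(k\log k)$ time if it is serial, we can compute $f$. In the same time, for an integer $\zeta$ with $f(\zeta)$ finite, we can find an optimal integer flow and integers $y_v\in\partial f_v(x_v)$ that add up at $+$ nodes and agree at $\square$ nodes.*

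**Proof:** By [TsL90, Propositions 5.1 and 6.1], the breakpoints and slopes of $f$ are computable within these bounds, by building a balanced search tree for each $f_v$ from those of its children. Record all changes to memory and then undo them in reverse order. This visits every node before its children and restores their search trees.

Start with an integer $y\in\partial f(\zeta)$. At a $+$ node split $y_v$ using $\partial(g+h)=\partial g+\partial h$. At a $\square$ node split $x_v$ using the same rule for the conjugate functions. The intervals involved have integer or infinite ends and are found in $O(\log k)$ time. The $y_v$ certify optimality, and the cost of the flow fixes the additive constant in $f$. **Q.E.D.**

### 2.1 Ladders

A *ladder* is a sequence of *steps* $j=1,\dots,n$. Step $j$ has an integer *threshold* $a_j$, *weight* $w_j\ge0$ and *offset* $c_j$, and is of one of two types.

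- A *series* step adds the function $h_j(x)=c_jx+w_j\max\{x-a_j,0\}$.
- A *parallel* step convolves with the function $h_j(s)=a_js$ on $[c_j,c_j+w_j]$.

The data of all our ladders are bounded by $(NU)^{O(1)}$.

A *path* is a sequence $\xi_0,\dots,\xi_n$ with $\xi_j=\xi_{j-1}$ at series steps. It pays $h_j(\xi_j)$ at a series step and $h_j(\xi_j-\xi_{j-1})$ at a parallel step. Let $F(\alpha,\beta)$ be the least cost of a path from $\xi_0=\alpha$ to $\xi_n=\beta$. The function $F$ is convex, and its domain is a strip in which $\beta-\alpha$ lies between two integers. Reversing the order of the steps, and replacing $(a_j,c_j)$ by $(-a_j,-c_j-w_j)$ at parallel steps, gives the *reversed ladder*. Its cost function is $F(\beta,\alpha)$.

A *course* consists of states $(x_j,y_j)$ at consecutive positions $j$, and *activations* $\theta_j\in[0,1]$, with

$$
(x_j,y_j)=\begin{cases}(x_{j-1},\ y_{j-1}+c_j+w_j\theta_j)&\text{at a series step;}\\ (x_{j-1}+c_j+w_j\theta_j,\ y_{j-1})&\text{at a parallel step.}\end{cases}\tag{2.1}
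$$

Each step *tests* the coordinate that it leaves unchanged. The course *obeys* step $j$ if $\theta_j=0$ when this coordinate is below $a_j$ and $\theta_j=1$ when it is above. Equality is a *tie*, and permits any activation. A *trajectory* is a course that obeys every step. A *shot* is a trajectory whose initial coordinates both lie in $\mathbb Z+\frac12$. A shot meets no ties, so its initial state determines it.

**Observation 2.2.** *(a) The $x$–sequence of a trajectory is an optimal path, and*

$$F(\alpha,\beta)\ge F(x_0,x_n)-y_0(\alpha-x_0)+y_n(\beta-x_n)\qquad\forall\alpha,\beta.\tag{2.2}$$

*(b) Given integers $\alpha,\beta$ with $F(\alpha,\beta)$ finite, a trajectory with integer states, $x_0=\alpha$ and $x_n=\beta$ is computable in $O(n\log n)$ time.*

**Proof:** Obeying a series step means $y_j-y_{j-1}\in\partial h_j(x_j)$. Obeying a parallel step means $y_j\in\partial h_j(x_j-x_{j-1})$. The subgradient inequalities telescope to give (a). For (b), apply Observation 2.1 to the serial expression that starts from the indicator function of $\{\alpha\}$. [Restrict each series $h_j$ to an interval whose interior contains all finite cost paths from $\alpha$.] **Q.E.D.**

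## 3 Data Structure

In this section, we describe the structure from which shots will be computed. Exchanging $x$ with $y$ exchanges the two types of step, so we state most definitions for one type only.

### 3.1 Comparing Two Courses

Let $K\ge6$ be an integer constant, to be fixed in Section 4. We append steps with zero data so that $n=K^{2L}$ for an integer $L$. We make all offsets zero by subtracting their running sums from the coordinates and thresholds.

Next, with $M=2(n+1)$, we replace $w_j$ by $Mw_j$ and $a_j$ by $Ma_j+j$. The new shot from $(Mx+\frac12,My+\frac12)$ has the same activations as the old shot from $(x,y)$. We may therefore assume that

$$\text{all weights are multiples of }M\text{, and no two thresholds are congruent modulo }M.\tag{3.1}$$

**Observation 3.1.** *Let $Z$ and $H$ be courses such that, at every step, either both obey it or both have the same activation, equal to $0$ or $1$. Write $(dx,dy)=Z-H$.*

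*(a) If $dx$ and $dy$ never vanish, then the pair of their signs changes at most once.*

*(b) If $dx=0$ at position $p$, then $dx$ does not take both signs after $p$, and does not take both signs before $p$.*

**Proof:** (a) A series step moves $dy$, if at all, in the direction of the sign of $dx$. A parallel step does the same with the roles exchanged. So equal signs persist, and any change makes the signs equal.

(b) Suppose that after $p$ the difference $dx$ first becomes nonzero at step $j$, say positive. Then $j$ is parallel and $y^Z\ge a_j\ge y^H$ there. Suppose that $dx$ later decreases, first at step $k$. Then $y^Z\le a_k\le y^H$ at $k$. Between $j$ and $k$ we have $dx>0$, so $dy$ is nondecreasing, and hence identically zero. The common value of $y$ thus goes from $a_j$ to $a_k$.

At each series step in between, the two courses cannot both be tied, so one of them has activation $0$ or $1$. Hence $a_j\equiv a_k\pmod M$, contradicting (3.1). The same argument applies to the reversed ladder, with $y$ negated, since its offsets are multiples of $M$. **Q.E.D.**

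### 3.2 Cells and Rails

The structure has levels $0,\dots,L$. At level $i$ the steps are cut into $K^i$ intervals of equal length, called *ranges*. Each range $I$ of level $i$ has $2^i$ *series cells* and $2^i$ *parallel cells*.

A series cell is a pair of sets $C^-\subseteq C^+$ of series steps of $I$. The steps in $C^+\setminus C^-$ are *free*, and we write $C$ both for the cell and for its set of free steps. The series cells $C_1,C_2,\dots$ of $I$ form a chain

$$C_1^-\subseteq C_1^+\subseteq C_2^-\subseteq C_2^+\subseteq\cdots.\tag{3.2}$$

At level $0$ there is one series cell, in which all series steps are free. Parallel cells, denoted by $D$, are defined in the same way.

A course *respects* $C$ if its activations are $1$ on $C^-$ and $0$ on the series steps outside $C^+$. It *fits* $C$ if it also obeys the free steps. A *$(C,D)$–course* fits both $C$ and $D$. We write $D\prec C$ if $|D|\le|C|$, and $C\prec D$ otherwise.

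Each series cell $C$ of level $i<L$ has a *rail*. This is a sequence of integers $X_j$, indexed by the positions of $I$, of one of two kinds.

1. A *plain* rail has $X_j=\tau+\sum_{e\in B,\,e\le j}w_e$, where $B$ is a set in the chain of parallel cells of $I$.
2. A rail *coupled to* a parallel cell $D$ of $I$ is the $x$–sequence of a $(C,D)$–course $H$ with integer states. This is allowed only if $D\prec C$.

The rails $Y_j$ of parallel cells are defined symmetrically. Two cells are never coupled to each other.

In each subrange of $I$, the cell $C$ has a *lower child* and an *upper child*. They are the restrictions to that subrange of, respectively,

$$\big(C^-,\ C^-\cup\{e\in C:a_e<X_e\}\big)\quad\text{and}\quad\big(C^-\cup\{e\in C:a_e\le X_e\},\ C^+\big).$$

This preserves (3.2). At a step where $x<X$, a course fits $C$ if and only if it fits the lower child. Where $x>X$, the same holds for the upper child.

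**Observation 3.2.** *If the rail $X$ of $C$ is not coupled to $D$, then $x-X$ is monotone along any course that respects $D$.*

**Proof:** By the chain property, the parallel activations that generate $X$ are either all at most, or all at least, those of the course. **Q.E.D.**

### 3.3 Choosing the Rails

If $|C|\le1$, we take a plain rail, with $X_e=a_e$ at the free step $e$ if there is one. Otherwise let $P$ consist of the first $\lfloor|C|/2\rfloor$ free steps and $Q$ of the others. For a set $B$ in the parallel chain, define the *height* of $e\in C$ by

$$\eta_B(e)=a_e-\sum_{k\in B,\,k<e}w_k .$$

Draw $p\in P$ and $q\in Q$ uniformly and independently. Call $B$ *low* if $\eta_B(p)\le\eta_B(q)$, and *high* if $\eta_B(p)\ge\eta_B(q)$. The low sets form an initial part of the chain, and the high sets a final part. We apply one of the following rules, each with probability $1/3$.

**Rule 1.** Take the plain rail in which $B$ is the last low set and $\tau$ is the $\lceil|P|/32\rceil$–th smallest height in $P$.

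**Rule 2.** Take the plain rail in which $B$ is the first high set and $\tau$ is the $\lceil|P|/32\rceil$–th largest height in $P$.

**Rule 3.** Find the cell $D$ for which $D^+$ is not low and $D^-$ is not high. [There is at most one.] If $D\prec C$, take a rail coupled to $D$ with $X_p=a_p$ and $X_q=a_q$.

If the chosen rule does not apply, we take any plain rail.

To carry out Rule 3, regard the nonfree steps between $p$ and $q$ as offsets. This leaves a ladder with $O(|C|)$ steps, and the condition on $D$ places $(a_p,a_q)$ in its strip. Observation 2.2(b) then gives the course between $p$ and $q$. We extend it in both directions by (2.1), using activation $0$ at ties.

**Time Complexity**

We represent each chain by storing, for every step, the index of the first set that contains it. Inserting the weights, in order of position, into a persistent tree of partial sums over these indices [DSS89] takes $O(n\log n)$ time per level. Afterwards, the weight of any set of a chain within any interval is available in $O(\log n)$ time.

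The rail of $C$ is then found, and $C$ is divided, in $O(\log^2n+|C|\log n)$ time. For a coupled rail we store the partial sums of the increments of $H$ at the free steps, so every rail and every such $H$ can be evaluated in $O(\log n)$ time. The free sets of one level are disjoint, and a level has at most $2(2K)^L=O(n/\log^2n)$ cells. The whole structure is therefore built in $O(n\log^2n)$ time.

## 4 Computing a Shot in Sublinear Expected Time

The following result is the main step of the paper.

**Proposition 4.1** *There is a constant $\delta\in(0,1)$ with the following property. Any ladder with $n$ steps can be preprocessed in $O(n\log^2n)$ time so that the final state of any shot can be computed exactly. If the initial state is independent of the random choices, then the expected time for this computation is $O(n^{1-\delta})$.*

The proof occupies the rest of this section.

Let $C$ and $D$ be cells of one range, with rails $X$ and $Y$. The *comparisons* of $(C,D)$ at step $j$ determine the signs of $x-X$ and $y-Y$ at position $j-1$. If one cell's rail is coupled to the other cell through a course $H$, they also determine both signs of $(x,y)-H$ there. For half–integer states, none of these differences vanishes. The outcomes select a child of $C$ and a child of $D$.

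Starting at level $0$ and descending through the ranges that contain step $j$, we obtain one pair of cells at every level. The list of all outcomes is the *address* at step $j$. It is computable in $O(\log^2n)$ time. By induction on the level, a shot fits at each step the cells selected there.

**Shooting Procedure:** Suppose that the state before step $j$ is known. Compute its address and the selected pair $(C,D)$ of level $L$. Follow the unique $(C,D)$–course $Z$ from this state to the end of the range, visiting only the free steps. By binary search, find the last step $k$ of the range at which $Z$ has the same address as at $j$. Continue at step $k+1$ with the state of $Z$ after step $k$.

**Correctness Proof**

We claim that if $Z$ has the same address at steps $j$ and $k$, then it has this address at all of $j,\dots,k$ and obeys all of these steps. This justifies the binary search and shows that $Z$ agrees with the shot up to step $k$.

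We argue by induction from level $L$ to level $0$. Suppose that on $j,\dots,k$ the course $Z$ fits the selected children of a pair $(C,D)$. Then it respects $C$ and $D$. We show that the comparisons of $(C,D)$ have constant outcomes, from which it follows that $Z$ fits $C$ and $D$.

By symmetry assume $D\prec C$. The rail of $D$ is then not coupled to $C$, so $y-Y$ is monotone by Observation 3.2. Its sign is the same at both ends and is therefore constant. Hence $Z$ fits $D$. If the rail of $C$ is not coupled to $D$, the same reasoning applies to $x-X$.

Suppose instead that it is coupled to $D$ through $H$. If the upper child of $C$ is selected, then every series activation of $Z$ is at least that of $H$. If the lower child is selected, every one is at most that of $H$. In both cases $y-y^H$ is monotone, and so its sign is constant. Since $Z$ and $H$ both fit $D$, their parallel activations are then ordered in one direction throughout. Thus $x-X$ is monotone, and its sign is constant too. This proves the claim.

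**Time Complexity**

Fix the shot. A *segment* of level $i$ is a maximal run of steps, within one range of level $i$, on which the comparisons of levels $0,\dots,i-1$ have constant outcomes. On a segment the shot is a $(C,D)$–course for one pair of level $i$, and we call $\mu=|C|+|D|$ the *mass* of the segment. The procedure makes one iteration for each segment of level $L$, in time $O(\mu\log n+\log^3n)$.

By Observations 3.1(a) and 3.2, the outcomes of the comparisons of $(C,D)$ change at most twice on the segment. The numbers $s_i$ of segments therefore satisfy $s_{i+1}\le3s_i+K^{i+1}$, so that

$$s_L=O(K^L)=O(\sqrt n).\tag{4.1}$$

It remains to bound the masses. Fix the rails of levels below $i$, and let $J$ be a segment of level $i$ with pair $(C,D)$. Say that a step of $C\cup D$ *survives* if it lies in $J$ and is free in the child selected at that step.

**Observation 4.2.** *The expected number of survivors is at most $(1-\frac1{3456})\mu$.*

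**Proof:** Assume $D\prec C$, so that $|C|\ge\mu/2$. If $|C|\le1$, no step of $C$ survives. Otherwise $|P|,|Q|\ge\mu/6$. It suffices to find one rule under which, with probability at least $1/6$, a fraction $1/32$ of $P$ or of $Q$ fails to survive. One of the following cases holds.

*Case 1: $D^+$ is low with probability at least $1/3$.* Call a set of the chain *rare* if it is low with probability less than $1/6$. The rare sets form a final part of the chain, so the probability that any of them is low is less than $1/6$. With probability at least $1/6$, therefore, Rule 1 picks a set $B\supseteq D^+$ that is not rare.

Fix such a $B$. At least $1/32$ of $P$ has height at most $\tau$, that is, $a_e\le X_e$. Less than $1/32$ of $P$ has height below $\tau$. Since $B$ is not rare, at least $1/6-1/32>1/32$ of $Q$ has height at least $\tau$, that is, $a_e\ge X_e$.

Because $B\supseteq D^+$, the difference $x-X$ is nonincreasing on $J$. So either $x>X$ on all of $P\cap J$, or $x<X$ on all of $Q\cap J$. In the first event the steps of $P$ with $a_e\le X_e$ do not survive. In the second, the steps of $Q$ with $a_e\ge X_e$ do not survive.

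*Case 2: $D^-$ is high with probability at least $1/3$.* Use Rule 2, and reverse the comparisons of sets and of heights in Case 1.

*Case 3: With probability at least $1/3$, $D^+$ is not low and $D^-$ is not high.* For each such pair $(p,q)$, Rule 3 gives a rail $X^{pq}$ coupled to $D$. Fix $p$. By Observation 3.1(b), these rails are totally ordered on the positions after $p$, and $X^{pq}$ passes through $a_q$ at $q$. Hence the $k$–th lowest of them has $a_e\le X_e$ for at least $k$ steps $e\in Q$. So at most $|Q|/32$ choices of $q$ give fewer than $|Q|/32$ such steps. The same holds for the condition $a_e\ge X_e$, and, with $q$ fixed, for both conditions on $P$.

With probability at least $1/3-4/32>1/6$, each of the two conditions thus holds on at least $1/32$ of $P$ and on at least $1/32$ of $Q$. By Observation 3.1(a), the sign of $x-X$ is constant on $P\cap J$ or on $Q\cap J$. At least $1/32$ of the corresponding set does not survive. **Q.E.D.**

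Let $\ell_i=n/K^i$, and let $\Phi_i$ be the sum of $\sqrt{\ell_i\mu}$ over the segments of level $i$. Consider the segments of level $i+1$ inside $J$. Since the outcomes change at most twice, all but at most six of them are entire subranges. Each exceptional one has mass at most $\mu$. The others number at most $K$, and their total mass is at most the number $S$ of survivors. By the Cauchy–Schwarz inequality, $J$ contributes at most

$$\sqrt{\ell_iS}+6\sqrt{\ell_i\mu/K}$$

to $\Phi_{i+1}$. Observation 4.2 and Jensen's inequality now give

$$\mathrm E\,\Phi_{i+1}\le\rho\,\mathrm E\,\Phi_i,\qquad\rho=\sqrt{1-1/3456}+6/\sqrt K .$$

Fix $K$ so that $\rho<1$. We have $\Phi_0=n$, and every mass at level $L$ is at most $\ell_L$. The expected total mass at level $L$ is therefore at most $\mathrm E\,\Phi_L\le\rho^Ln$. With (4.1), the expected time is $O(\rho^Ln\log n+\sqrt n\log^3n)$. Since $n=K^{2L}$, this is $O(n^{1-\delta})$ for some $\delta>0$, which proves Proposition 4.1. **Q.E.D.**

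## 5 An $O(N(\log\log NU)^2)$ Algorithm for the Arbitrarily Nested Case

We now state our main result. It is proved in the next three subsections.

**Proposition 5.1** *Let the leaves of an expression have bounded domains and $N$ breakpoints in all, with integer breakpoints and slopes of magnitude at most $U$. Then the expression can be evaluated exactly at any integer point in $O(N(\log\log NU)^2)$ expected time.*

### 5.1 Reducing the Tree

Up to a constant, each leaf function is the infimal convolution of its linear pieces, all but the first translated to start at $0$. We may thus assume that there are at most $N$ leaves, each of the form $cx$ on a subinterval of $[-2U,2U]$ with $|c|\le U$. Any finite sum of costs of distinct leaves then has magnitude at most $2NU^2$. Put $W=4NU^2+1$.

Let $r$ be a parameter. Call a node *heavy* if it has more than $r$ leaves below it, and *light* otherwise. Suppose that the root is heavy. At most $N/r$ heavy nodes have two light children, and at each of them we designate one child as a *base*. Fewer than $N/r$ nodes have two heavy children; we call these *forks*.

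The heavy nodes other than forks form $O(N/r)$ paths. Each of them has exactly one light child that is not a base, which we call its *side child*. Cut these paths greedily into $O(N/r)$ *pieces*, so that the side children of each piece have at most $2r$ leaves in all.

We compute the functions of all bases and side children by Observation 2.1. We then relax each piece in two ways.

1. The function of each side child of a $+$ node is extended beyond its domain, with slope $-W$ on the left and $W$ on the right. It remains convex, since its slopes have magnitude at most $NU$.
2. A convolution with the function $W|s|$ on $[-1,1]$ is appended to the piece.

An integer flow that uses either relaxation costs at least $W-2NU^2>2NU^2$. So if $f(\zeta)$ is finite, no optimal integer flow of the relaxed expression uses them.

Up to known constants, each extended function is a sum of series steps, and each side child of a $\square$ node is a convolution of parallel steps. Each relaxed piece is therefore a ladder with $O(r)$ steps, whose strip has positive width.

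The *reduced tree* has the bases as leaves, the forks as binary nodes and the ladders as unary nodes. It has $t=O(N/r)$ nodes. The relaxed problem is to minimize

$$\Psi(x)=\sum_{\text{bases }v}f_v(x_v)+\sum_{\text{ladders }v}F_v(x_{\mathrm{child}(v)},x_v),\tag{5.1}$$

subject to $x_{\mathrm{root}}=\zeta$ and the flow equations at the forks. [We include the known constants in $F_v$.] At every point of finite cost we have $|x_v|\le3NU$ and $|\Psi(x)|\le(NU)^{O(1)}$.

### 5.2 Extracting the Slopes of a Ladder

The lines on which $\alpha$, $\beta$ or $\beta-\alpha$ is an integer divide the strip of a ladder into triangles. Put $u_1=(-1,0)$, $u_2=(1,1)$ and $u_3=(0,1)$.

**Proposition 5.2** *For each ladder of the reduced tree, the following hold:*

*(a) $F$ is affine on each triangle. At integer points it is attained by integer paths.*

*(b) If $z$ and $z+d$ lie in the strip, then $d=\sum_is_iu_i$ for some numbers with $|s_i|\le|d_1|+|d_2|$ and*

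$$\sum_{i=1}^3\big(F(z+s_iu_i)-F(z)\big)\le F(z+d)-F(z).\tag{5.2}$$

*If $d_1d_2<0$, we may take $s_2=0$.*

*(c) The gradient of $F$ on a given triangle is computable from $O(\Lambda)$ shots in the ladder and its reversal.*

**Proof:** (a) Let $\xi$ be an optimal path for $z$, and let $\omega$ be uniform on $[0,1)$. In the path $\lfloor\xi_j+\omega\rfloor$, each coordinate and each increment is rounded to an adjacent integer with the correct mean. Its expected cost is therefore $F(z)$. Hence $F(z)\ge\mathrm E\,F(\lfloor z_1+\omega\rfloor,\lfloor z_2+\omega\rfloor)$, and convexity gives equality. The right side is the linear interpolation of $F$ on the triangle containing $z$.

(b) Let $\xi$ and $\xi+\sigma$ be optimal paths for $z$ and $z+d$. Let $\kappa$ be the median of $0,d_1,d_2$, and split $\sigma=\sigma'+\sigma''$ by

$$\sigma'_j=\min\{\sigma_j,\kappa\}-\min\{0,\kappa\},\qquad\sigma''_j=\max\{\sigma_j,\kappa\}-\max\{0,\kappa\}.$$

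Both are nondecreasing functions of $\sigma_j$ that vanish at $0$. So $\sigma'_j$ and $\sigma''_j$ never have opposite signs, and neither do their increments. For convex $h$ and $s's''\ge0$, we have $h(a+s')+h(a+s'')\le h(a)+h(a+s'+s'')$. Summing over the steps yields

$$F(z+d')+F(z+d'')\le F(z)+F(z+d),$$

where $d'$ and $d''$ are the pairs of end values of $\sigma'$ and $\sigma''$. The first map makes the two largest of $0,d_1,d_2$ equal, and the second makes the two smallest equal. Thus $d'$ and $d''$ are multiples of two different $u_i$. If $d_1d_2<0$, these are $u_1$ and $u_3$.

(c) By reversal, it suffices to find the integer $\Delta=F(\alpha+1,\beta)-F(\alpha,\beta)$ for two adjacent integer points of the strip. An integer path for either point becomes a path for the other when its initial part, up to a suitable parallel step, is shifted by one. Hence $|\Delta|\le(NU)^{O(1)}$.

Let the shot from $(\alpha+\frac12,y)$ end with $x_n=\beta'$. This is a half–integer, so $\beta'\ne\beta$. If $\beta'>\beta$, then (2.2), part (b) with $s_2=0$, and part (a) give

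$$-\tfrac y2\le F(\alpha+1,\beta')-F(\alpha+\tfrac12,\beta')\le F(\alpha+1,\beta)-F(\alpha+\tfrac12,\beta)=\tfrac\Delta2 .$$

If $\beta'<\beta$, the same argument with $\alpha$ in place of $\alpha+1$ gives $y\le-\Delta$. Each shot thus compares the half–integer $y$ with $-\Delta$, and binary search finds $\Delta$. **Q.E.D.**

### 5.3 The Algorithm

Let $x$ be a point of finite cost for (5.1), with coordinates in $\epsilon\mathbb Z$, where $1/\epsilon$ is an integer. For a base $v$, put $\phi(s)=f_v(x_v+s)-f_v(x_v)$. For a ladder with current end values $z$, put $\phi_i(s)=F(z+su_i)-F(z)$ for $i=1,2,3$. By Proposition 5.2(a), all these functions have integer slopes and have their breakpoints in $\epsilon\mathbb Z$.

We replace each such function $\phi$ by a coarser c. p. l. function $\tilde\phi$ with $\tilde\phi(0)=0$. On each of the intervals $(0,\epsilon),(\epsilon,2\epsilon),(2\epsilon,4\epsilon),\dots$, the slope of $\tilde\phi$ is the left slope of $\phi$ at the right end of the interval. The domain stops before the first interval that leaves the domain of $\phi$ or begins beyond $12NU$. For $s<0$ we use the mirror image of this construction.

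For almost every $s>0$ in the domain of $\tilde\phi$, we have $\phi'(s)\le\tilde\phi'(s)\le\phi'(2s)$, where $\phi'=+\infty$ to the right of the domain of $\phi$. Integrating, and arguing likewise for $s<0$, we get

$$\phi\le\tilde\phi,\qquad\tilde\phi(s/2)\le\phi(s)/2\quad\text{for }|s|\le12NU.\tag{5.3}$$

The *model at* $x$ is the following expression, built on the reduced tree. Forks keep their labels, and each base is replaced by its $\tilde\phi$. A ladder whose child has become the expression $G$ is replaced by $((G\,\square\,\tilde\phi_1)+\tilde\phi_2)\,\square\,\tilde\phi_3$. If these three leaves carry $s_1,s_2,s_3$, then the pair of flows at the two ends of the ladder is $\sum_is_iu_i$.

**Algorithm 1.**

*Input:* An expression as in Proposition 5.1, and an integer $\zeta$.

*Output:* An optimal integer flow of value $\zeta$, or a declaration that $f(\zeta)=+\infty$.

*Step 0.* Set $r=\lceil\Lambda^{4/\delta}\rceil$. If the root is light, apply Observation 2.1 and exit. Otherwise form the reduced tree, and preprocess every ladder and its reversal by Proposition 4.1.

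*Step 1.* By passing domains up the reduced tree and values down, find an integer point $x$ of finite cost. If there is none, declare $f(\zeta)=+\infty$ and exit. Set $\epsilon=1$.

*Step 2.* Repeat $R=\Theta(\Lambda)$ times: evaluate the model at $x$ at the point $0$ by Observation 2.1, measuring flow in units of $\epsilon$; let $d$ be the resulting flow on the reduced tree; replace $x$ by $x+d/3$ and $\epsilon$ by $\epsilon/3$.

*Step 3.* Round $x$ to an integer point without increasing $\Psi$, as described below.

*Step 4.* By Observation 2.1, evaluate each base at $x_v$, and each unrelaxed piece with both end values fixed. If any of these values is infinite, declare $f(\zeta)=+\infty$. Otherwise output the combined flow.

**Correctness Proof**

Let $x^*$ minimize $\Psi$, and let $\gamma=\Psi(x)-\Psi(x^*)$. Decompose $x^*-x$ at each ladder by Proposition 5.2(b), and halve all quantities. By (5.2) and (5.3), this is a flow of value $0$ in the model with cost at most $-\gamma/2$.

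Now consider the optimal flow of the model. At each ladder, convexity gives $F(z+\frac13\sum_is_iu_i)\le\frac13\sum_iF(z+s_iu_i)$. At each base it gives $\phi(d_v/3)\le\phi(d_v)/3$. Since $\phi\le\tilde\phi$, we obtain $\Psi(x+d/3)\le\Psi(x)-\gamma/6$. Initially $\gamma\le(NU)^{O(1)}$, so a suitable $R=\Theta(\Lambda)$ gives $\gamma<1$.

For Step 3, consider the following random rounding. At a ladder, round its two end values with a common shift $\omega$, as in Proposition 5.2(a). At a $\square$ fork, do the same for the fork and one child, and give the difference to the other child. At a $+$ fork, copy the rounded value. Each of these local distributions rounds every $x_v$ involved to an adjacent integer with mean $x_v$. They therefore agree on shared variables and can be joined along the tree. The result is a random integer point whose expected cost is $\Psi(x)$.

A dynamic program with at most two values per node finds the best of these roundings. It needs each $F_v$ only on one triangle and only up to a constant, which Proposition 5.2(c) provides.

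The rounding argument also shows that $\Psi$ has an integer minimizer. Since $\Psi$ is integer at integer points and $\gamma<1$, Step 3 produces a minimizer. If $f(\zeta)$ is finite, this minimizer extends to an optimal integer flow that uses no relaxation, so Step 4 outputs an optimal flow. If $f(\zeta)$ is infinite, one of the values in Step 4 must be infinite.

**Time Complexity**

Steps 0 and 4 take $O(N\log^2r)=O(N\log^2\Lambda)$ time. Since $1/\epsilon\le3^R$, all numbers have $O(\Lambda)$ bits, and every $\tilde\phi$ has $O(\Lambda)$ breakpoints. One round of Step 2 thus uses $O(\Lambda^2)$ shots per ladder and $O(t\Lambda^3)$ further time.

Shots are always computed exactly, so the sequence of shots requested does not depend on the random choices. By Proposition 4.1, Steps 1–3 take expected time

$$O\big(t\Lambda^4+t\Lambda^3r^{1-\delta}\big)=O(N).$$

This proves Proposition 5.1. **Q.E.D.**

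## 6 Application to Network Flow on Series–Parallel Networks

### 6.1 Computing a Minimum Cost Flow

Series–parallel graphs have no $K_4$ minor, and we state the result for all graphs with this property.

**Proposition 6.1** *Let a connected network have $m$ arcs, and let its underlying graph have no $K_4$ minor. Let all supplies, unit costs, and lower and upper bounds be integers of magnitude at most $U$. Then a minimum cost flow can be found, or infeasibility detected, in $O(m(\log\log mU)^2)$ expected time.*

**Proof:** If the supplies do not sum to zero, the problem is infeasible. Otherwise route them along a spanning tree, ignoring the bounds, and subtract this flow. What remains is a circulation problem with data of magnitude $O(mU)$, which separates over the biconnected components.

Loops are trivial. Every other component is two–terminal series–parallel, with the ends of one of its arcs as terminals [Duf65], and its decomposition is found in linear time [VTL82]. Label series joins by $+$ and parallel joins by $\square$. Place at each leaf the cost function of its arc, reflected if the arc points backward. Circulations are then the flows of value $0$, and Proposition 5.1 applies. **Q.E.D.**

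The proof also covers c. p. l. arc costs with integer data, with the number of breakpoints in place of $m$.

### 6.2 Changing the Data in $\tilde O(m^{2/3})$ Time

**Proposition 6.2** *Fix a two–terminal series–parallel network with $m$ arcs whose unit costs and bounds remain integers of magnitude at most $U$. An update changes the data of one arc or the integer flow value $\zeta$. After $\tilde O(m^{4/3})$ preprocessing, the exact optimal cost can be reported after each update in $\tilde O(m^{2/3})$ deterministic worst–case time.*

**Proof:** We first show that a ladder with $n$ steps can be tabulated in $\tilde O(n^2)$ time, so that shots, and values of $F$ at integer points arising in (5.1), take $\tilde O(1)$ time.

From an integer initial state, a trajectory is determined up to its first tie. Call the outcomes of its tests, up to and including this tie, the *history* of the state. The states with one history form a box. On this box, the state reached is a fixed translate of the initial state, and the cost paid so far is an affine function of it.

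Step $j$ divides a box, into at most three parts, only if some state of the box has its first tie at $j$. Suppose that $j$ is a series step, and compare two such states. At $j$ we have $dx=0$ and, say, $dy\ge0$. There are no earlier ties, so reading (2.1) backward gives $dx\le0\le dy$ at all earlier positions. When such states are ordered by their value of $y$ at $j$, every earlier activation is therefore monotone. So they have at most $j$ histories. Parallel steps are symmetric, and hence there are $O(n^2)$ boxes.

To construct the boxes, treat the two halves of the ladder recursively. Translate each tie–free box of the first half, and report the boxes of the second half that it meets, using a range tree [BCK08, Ch. 5]. Each reported pair is a box of the whole ladder, so the total time is $\tilde O(n^2)$. A range tree also locates a given state. Doubling all data turns shots into tie–free integer trajectories, so the same construction answers shots, in the ladder and in its reversal.

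To find $F(\alpha,\beta)$, use Proposition 5.2(c) to get an integer $y_0$ such that $\alpha$ minimizes $y_0\alpha'+F(\alpha',\beta)$. By linear programming duality, some trajectory from $(\alpha,y_0)$ ends with $x_n=\beta$. The table gives its cost up to its first tie, or its whole cost if it has none.

Suppose that the first tie is at step $j$. The remaining cost is $F_j(x_{j-1},\beta)$, where $F_j$ is the cost function of steps $j,\dots,n$. If $j$ is a series step, this equals $F_j(a_j,\beta)$. If $j$ is parallel, then $y_{j-1}=a_j$, and by (2.2) it equals

$$\min_{|s|\le3NU}\{a_js+F_j(s,\beta)\}-a_jx_{j-1}.$$

In both cases we need one serial expression in $\beta$ for each $j$. Observation 2.1 computes all of these in advance in $\tilde O(n^2)$ time.

Now form the reduced tree with $r=\lceil m^{1/3}\rceil$, and tabulate every ladder. This takes $\tilde O(mr)$ time. The pieces depend only on the graph, so an update affects at most one base or ladder, which we rebuild in $\tilde O(r^2)$ time. Steps 1–3 of Algorithm 1, and the evaluation of $\Psi$ at the result, take $\tilde O(m/r)$ time. The problem is infeasible if Step 1 fails or if this value exceeds $2NU^2$. Otherwise the value is the optimal cost. **Q.E.D.**
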